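\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\Sph}{\mathbf{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sign}{\operatorname{sign}}

\title{The minutes of a committee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a finite committee whose rankings lie in Euclidean space and evolve in continuous time. The influence between two members is any fixed negative power of their distance, and members who agree stay in agreement. Such a committee reaches consensus in finite time. We ask whether the initial opinions can be recovered from the record of who came to agree, and when.

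For a single candidate they always can, given the order of the members and the final consensus: the map from the initial gaps to the times of agreement is a homeomorphism of the orthant. For any number of candidates, almost every committee merges two factions at a time. For these committees, the factions, times and directions of the mergers, together with the consensus, determine the initial rankings, and every conceivable record occurs exactly once.

The proofs rest on two facts: every merger has a unique self-similar blowup, and the only stable blowups are those with two factions.
\end{abstract}

\maketitle

\section{Introduction}

The $d+1$ members of a committee begin with different rankings of $n$ candidates and move toward one another as they talk. Colding and Minicozzi, \cite{CM1}, modelled this by a nonlinear heat equation on a complete graph. Suppose that time is continuous and that members at distance $s$ have influence $s^{-\alpha}$ on each other. For $0<\alpha<2$, they proved that consensus takes only finite time and that the variance obeys a three circles theorem.

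For a linear heat equation, a three circles theorem implies backward uniqueness. Here backward uniqueness fails badly, since the consensus remembers only the average of the initial rankings. Suppose, though, that a secretary has kept minutes, making a note whenever some members came to agree. Can the original opinions be read off from the minutes? Which minutes can occur?

We answer both questions for all $n$, $d$ and $\alpha>0$. Throughout, time is continuous, the rankings lie in Euclidean $\RR^n$, the influence is exactly $s^{-\alpha}$, and members who agree stay in agreement. The last condition is automatic when $\alpha<1$.

Suppose first that there is one candidate, and list the members in order of their opinions. We show that the $d$ times at which neighbors come to agree determine the $d$ initial gaps. The times can be prescribed arbitrarily, with ties allowed, and the correspondence is a homeomorphism; see Theorem \ref{t:one}.

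For any number of candidates, we show that the members merge two factions at a time, at $d$ different times, unless the initial ranking lies in a closed set of codimension at least one; see Corollary \ref{c:generic}. Off this set, the minutes are a global system of smooth coordinates, provided that they include the direction of each merger and the final consensus. Any sequence of pairwise mergers, at any increasing times and from any directions, comes from exactly one initial ranking with a given average; see Theorem \ref{t:minutes}. With two or more candidates, recovery can fail on the exceptional set; see Proposition \ref{p:fail}.

The main difficulty is that many factions may merge at once. We treat a merger as a singularity, following the plan of \cite{CM2} for mean curvature flow. We prove that each merger has a unique blowup, which shrinks self-similarly (Theorem \ref{t:blowup}), and that a shrinker with three or more factions is unstable (Theorem \ref{t:index}). Each additional unstable direction then costs a dimension of initial rankings (Theorem \ref{t:strata}).

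\vskip1mm
The equation is also the particle form of the aggregation equation; see \cite{BCL} for collapse in finite time, \cite{JV} for sticky particles on the line, and \cite{CG} for blowup in a related particle system. The closest result on blowups that we know is due to Bungert and Burger, \cite{BB}. It concerns convex homogeneous energies, which here means $\alpha\leq 1$, and shows that subsequential blowups at the final time are nonlinear eigenfunctions. They point out that the limit may in general depend on the subsequence, \cite[Remark 2.6]{BB}. For the committee equation we get uniqueness at every merger, with or without convexity, and we identify the blowups of almost every solution. We know of no earlier work on recovery from the minutes.

Corollary \ref{c:generic} is a parabolic counterpart of the improbability of collisions in celestial mechanics, \cite{S}, \cite{DQ}; cf.\ \cite[Section 5]{CM1}. Those proofs use that the flow preserves volume. Our flow contracts volume at an unbounded rate when $\alpha<n$, and we use instability instead.

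\section{The equation}

Fix $\alpha>0$ and integers $n,d\geq 1$. Let $\Gamma$ be the complete graph on the $d+1$ members. A ranking is a map $u:\Gamma\to\RR^n$, so the rankings form a vector space of dimension $n(d+1)$. Set $\Phi(z)=|z|^{-\alpha}\,z$ for $z\ne 0$ and $\Phi(0)=0$. The equation is
\begin{align}\label{e:main}
\partial_t u(v,t)=\sum_{w\in\Gamma} m_w\,\Phi\big(u(w,t)-u(v,t)\big)\, .
\end{align}
The model of \cite{CM1} has $m_w=1/d$. We allow any fixed weights $m_w>0$, and all averages are taken with these weights.

The \emph{factions} at time $t$ are the nonempty level sets of $u(\cdot,t)$. A \emph{solution} is a continuous $u$ whose factions never split and which satisfies \eqref{e:main} on each open interval where the factions are unchanged.\footnote{When $\alpha<1$, the right side of \eqref{e:main} is continuous and is minus the gradient of a convex function, for the weighted inner product. There is then at most one $C^1$ solution with given initial value, and the solution constructed below is $C^1$. So in this case nothing is lost by requiring that factions do not split.} The factions change at no more than $d$ positive times, the \emph{merger times}. We write $T_{v,w}$ for the first time that $v$ and $w$ agree. Since $\Phi$ is odd, the average of $u$ is constant in time. If $u$ is a solution and $\lambda>0$, then so is $\lambda\,u(\cdot,\lambda^{-\alpha}t)$.

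Given a partition $P$ of $\Gamma$ into $k$ sets, let $\cC_P$ be the set of rankings with these factions. We identify it with the set of $k$-tuples $x=(x_1,\dots,x_k)$ of distinct points in $\RR^n$. If $m_i$ is the total weight of the $i$th faction, then between mergers \eqref{e:main} is the smooth system
\begin{align}\label{e:ode}
\partial_t x_i=\sum_{j\ne i}m_j\,\Phi(x_j-x_i)
\end{align}
on $\cC_P$. Three examples can be solved by hand.

\subsubsection{Two factions}
The vector $x_1-x_2$ keeps its direction, and $|x_1-x_2|^{\alpha}=\alpha\,(m_1+m_2)\,(T-t)$, where $T$ is the merger time. Thus the time and direction of the merger determine the initial difference.

\subsubsection{One candidate and $\alpha=1$}
Here $\Phi$ is the sign function. If $a$ is the consensus, then integrating \eqref{e:main} gives
\begin{align}
u(v,0)=a+\sum_w m_w\,T_{v,w}\,\sign\big(u(v,0)-u(w,0)\big)\, .
\end{align}
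So the order, the times and the consensus determine the opinions. For other exponents the velocities depend on the unknown gaps, and this argument is lost.

\subsubsection{Shrinkers}
A \emph{shrinker} is a collection of $k\geq 2$ distinct points $y_i\in\RR^n$, with weights $m_i$, satisfying
\begin{align}\label{e:shrinker}
y_i=\sum_{j\ne i}m_j\,\Phi(y_i-y_j)\, .
\end{align}
Its average is zero, and $x=(\alpha\,(T-t))^{1/\alpha}\,y$ is a solution in which all $k$ factions merge at time $T$. In celestial mechanics these are called central configurations.

\section{Clusters}

In this section we construct solutions and show that the time to the next merger is governed by the closest pair of factions. Set $r_{ij}=|x_i-x_j|$ and $r=\min_{i\ne j}r_{ij}$. Constants $C$ in this section depend only on $\alpha$, $d$ and the weights.

\begin{Pro}\label{p:flow}
If $k\geq 2$, then every maximal solution of \eqref{e:ode} in $\cC_P$ is defined on an interval $(-\infty,T)$ with $T<\infty$, and
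\begin{align}\label{e:typeI}
C^{-1}\,(T-t)\leq r^{\alpha}(t)\leq C\,(T-t)\, .
\end{align}
The limit $x(T)$ exists and has fewer than $k$ factions.
\end{Pro}

By restarting at each merger, we see that every ranking is the initial value of exactly one solution, and that this solution reaches consensus in finite time.

We will repeatedly use that, for nonzero $a$ and $b$,
\begin{align}\label{e:lip}
|\Phi(a)-\Phi(b)|\leq (1+\alpha)\,\min\{|a|,|b|\}^{-\alpha}\,|a-b|\, .
\end{align}
To see this when $|a|\leq |b|$, write the difference as $|b|^{-\alpha}(a-b)+(|a|^{-\alpha}-|b|^{-\alpha})\,a$.

For $S\subset\Gamma$, let $c_S$ be the average of $u$ over $S$ and $D_S$ the diameter of $u(S)$. Let $m_*$ be the smallest weight. The next lemma is a continuous time version of the cluster estimate in \cite[Section 6]{CM1}.

\begin{Lem}\label{l:cluster}
There is a constant $\Lambda\geq 16$ with the following property. Suppose that $D>0$ and that $\Gamma$ is partitioned into sets with $D_S\leq D$ and $|c_S-c_{S'}|\geq\Lambda D$ at time $0$, for $S\ne S'$. Put $t_*=2D^{\alpha}/(\alpha\, m_*)$. For $t\leq t_*$, as long as the solution is defined, $D_S\leq D$ and each $|c_S-c_{S'}|$ stays within a factor two of its initial value. If the solution is defined at $t_*$, then its factions at that time are the sets $S$.
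\end{Lem}

\begin{proof}
Consider an initial interval on which $D_S\leq 2D$ and each $|c_S-c_{S'}|$ is within a factor two of its initial value. There, the distance from a member of $S$ to a member of $S'$ lies between $\Lambda D/4$ and $2\,|c_S-c_{S'}|$.

Suppose that $v,\tilde v\in S$ realize $D_S>0$, and set $\theta=(u(v)-u(\tilde v))/D_S$. For $w\in S$ we have $\langle u(w)-u(v),\theta\rangle\leq 0\leq\langle u(w)-u(\tilde v),\theta\rangle$, and both vectors have length at most $D_S$. Hence
\begin{align}
\big\langle \Phi(u(w)-u(v))-\Phi(u(w)-u(\tilde v)),\theta\big\rangle\leq -D_S^{1-\alpha}\, .
\end{align}
For $w\notin S$, the left side is at most $C\,(\Lambda D)^{-\alpha}D_S$ by \eqref{e:lip}. If $\Lambda$ is large, it follows that
\begin{align}\label{e:diam}
\partial_t D_S^{\alpha}\leq-\alpha\,m_*+C\,\Lambda^{-\alpha}\leq-\frac{\alpha\,m_*}{2}
\end{align}
at almost every time where $D_S>0$.

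Interactions within $S$ cancel in $\partial_t c_S$. We use \eqref{e:lip} for the members outside $S\cup S'$ and bound the interactions between $S$ and $S'$ directly. This gives
\begin{align}
|\partial_t(c_S-c_{S'})|\leq C\,(\Lambda D)^{-\alpha}\,|c_S-c_{S'}|\, .
\end{align}
Up to time $t_*$, therefore, $\log|c_S-c_{S'}|$ changes by at most $C\,\Lambda^{-\alpha}$, which is less than $\log 2$ for large $\Lambda$. Thus neither condition on the interval can fail by time $t_*$, and the lemma follows by integrating \eqref{e:diam}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:flow}]
Fix a time $t$. There are at most $(d+1)^2$ distances $r_{ij}$, so for some $D\in[r,C\,r]$ none of them lies in $(D,(\Lambda+2)D]$. Being within distance $D$ is then an equivalence relation. Its classes satisfy the hypotheses of Lemma \ref{l:cluster}, and one of them contains two factions. The solution cannot remain in $\cC_P$ until $t+t_*$, so $T-t\leq C\,r^{\alpha}(t)$.

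The solution is bounded forward in time, because $\max_i|x_i|$ is nonincreasing. Hence $\liminf_{t\to T}r=0$. By \eqref{e:lip}, we have $|\partial_t r_{ij}|\leq C\,r^{-\alpha}\,r_{ij}$. Applied to a closest pair, this gives $|\partial_t r^{\alpha}|\leq C$ almost everywhere, and the other half of \eqref{e:typeI} follows.

Near $T$, the speed is bounded by a multiple of $1+(T-t)^{\frac1\alpha-1}$. This is integrable, so $x(T)$ exists, and $r(T)=0$. Going backward in time, \eqref{e:typeI} bounds $r$ from below, and the speed is at most $C\,r^{-\alpha}\max_i|x_i|$. The solution therefore extends to $-\infty$.
\end{proof}

\begin{Cor}\label{c:cont}
Each $T_{v,w}$ is a continuous function of the initial ranking.
\end{Cor}

\begin{proof}
Let $u_\nu$ and $u$ be solutions with $u_\nu(\cdot,0)\to u(\cdot,0)\in\cC_P$. We use induction on the number of sets in $P$. Apply Lemma \ref{l:cluster} to $u_\nu$ and the partition $P$, with $D=D_\nu\to 0$. This gives times $t_\nu\to 0$ with $u_\nu(\cdot,t_\nu)\in\cC_P$. The averages $c_S$ have uniformly bounded speed on $[0,t_\nu]$, so $u_\nu(\cdot,t_\nu)\to u(\cdot,0)$.

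If $v$ and $w$ lie in the same set of $P$, then $T_{v,w}(u_\nu)\leq t_\nu\to 0$. This also starts the induction. Otherwise, let $T$ be the first merger time of $u$. Continuous dependence for \eqref{e:ode} and a diagonal argument give $s_\nu\to T$ with $u_\nu(\cdot,s_\nu)\in\cC_P$ and $u_\nu(\cdot,s_\nu)\to u(\cdot,T)$. This limit has fewer factions, so
\begin{align*}
T_{v,w}(u_\nu)=s_\nu+T_{v,w}(u_\nu(\cdot,s_\nu))\to T+T_{v,w}(u(\cdot,T))=T_{v,w}(u)\, .
\end{align*}
\end{proof}

\section{Uniqueness of blowups}

Suppose that the partition changes from $P$ to $Q$ at time $T$. The factions of $P$ fall into \emph{groups} $S$, one for each faction of $Q$. Define $\ell$, $\tau$ and $y$ by
\begin{align}
\ell=\e^{-\tau}=(\alpha\,(T-t))^{1/\alpha}\, ,\qquad x_i(t)=c_S(t)+\ell\,y_i(\tau)\quad\text{for } i\in S\, .
\end{align}

\begin{Thm}\label{t:blowup}
For each group $S$ with at least two factions, $(y_i(\tau))_{i\in S}$ converges to a shrinker as $\tau\to\infty$.
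\end{Thm}

We call this shrinker the \emph{blowup} of $S$. In particular, factions that merge together do so at comparable distances and from definite directions.

Let $Y_S$ be the space of $(y_i)_{i\in S}$ with average zero, with the inner product $\sum m_i\langle y_i,\tilde y_i\rangle$. Choose $W$ with $W'(s)=s^{1-\alpha}$ and set
\begin{align}
\cF_S(y)=\sum_{i<j\text{ in }S}m_i\,m_j\,W(|y_i-y_j|)-\frac12\sum_{i\in S}m_i\,|y_i|^2\, .
\end{align}
This is real analytic where the points are distinct. Its gradient is $\sum_j m_j\Phi(y_i-y_j)-y_i$, so its critical points are the shrinkers. Put $Y=\bigoplus_S Y_S$, $\cF=\sum_S\cF_S$ and $c=(c_S)$.

\begin{Lem}\label{l:rescaled}
For large $\tau$, the point $y(\tau)$ stays in a compact set $K\subset Y$ on which the points of each group are distinct, and
\begin{align}\label{e:rescaled}
\partial_\tau y=-\nabla\cF(y)+\ell^{\alpha}\,R(\ell,y,c)\, ,\qquad \partial_\tau c=\ell^{\alpha}\,B(\ell,y,c)\, .
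\end{align}
The maps $R$ and $B$ are determined by $P$ and $Q$ and are smooth near $\{0\}\times Y\times\cC_Q$.
\end{Lem}

\begin{proof}
The lower bound for $|y_i-y_j|$ is \eqref{e:typeI}. For the upper bound we need $D_S=O(\ell)$. If $\alpha>1$, then all speeds are $O(r^{1-\alpha})$, and we integrate using \eqref{e:typeI}. If $\alpha\leq 1$, then \eqref{e:lip} shows that relative speeds within $S$ are $O(D_S^{1-\alpha}+D_S)$ near $T$. Thus $D_S^{\alpha}$ is Lipschitz there, and it vanishes at $T$.

For $i\in S$, let $G_i=\sum_{j\notin S}m_j\Phi(x_j-x_i)$, and let $B_S$ be the average of the $G_i$ over $S$. These are smooth functions of $(\ell,y,c)$ near $\{0\}\times Y\times \cC_Q$, and $G_i=B_S$ when $\ell=0$. Hence $G_i-B_S=\ell\,R_i$ with $R_i$ smooth. Since $dt/d\tau=\ell^{\alpha}$, equation \eqref{e:ode} becomes \eqref{e:rescaled}.
\end{proof}

We will use the \L ojasiewicz inequality, \cite{L}: if $f$ is real analytic near $p$, then $|f-f(p)|^{\gamma}\leq C\,|\nabla f|$ near $p$, for some $C$ and some $\gamma\in[\frac12,1)$. Its application to gradient flows with a decaying error is standard; cf.\ \cite{HT}, and see \cite{MM} for its use at collisions in celestial mechanics.

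\begin{proof}[Proof of Theorem \ref{t:blowup}]
Choose $A>0$ with $|R|\leq A$ along the solution for large $\tau$, and set
\begin{align}
E=\cF(y)+\frac{A^2}{2\alpha}\,\e^{-2\alpha\tau}\, ,\qquad \sigma=|\nabla\cF(y)|+A\,\e^{-\alpha\tau}\, .
\end{align}
Then $|\partial_\tau y|\leq\sigma$ and
\begin{align}
E'\leq-|\nabla\cF|^2+A\,\e^{-\alpha\tau}\,|\nabla\cF|-A^2\e^{-2\alpha\tau}\leq-\frac{\sigma^2}{4}\, .
\end{align}
So $E$ decreases strictly to a limit $E_\infty$, and $y$ approaches the compact set $K\cap\{\cF=E_\infty\}$. Cover this set by finitely many neighborhoods where the \L ojasiewicz inequality holds, and take the largest $\gamma$. Since $2\gamma\geq 1$, we get $(E-E_\infty)^{\gamma}\leq C\,\sigma$ for large $\tau$. Therefore
\begin{align}
-\partial_\tau\,(E-E_\infty)^{1-\gamma}\geq\frac{1-\gamma}{4\,C}\,\sigma\, .
\end{align}
It follows that $\sigma$ is integrable. Hence $y$ converges in $K$, and $\nabla\cF$ vanishes at the limit.
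\end{proof}

\section{Stable shrinkers}

The \emph{index} of a shrinker is the number of negative eigenvalues of the Hessian of $\cF_S$ on $Y_S$. Dilation, which amounts to changing $T$, always contributes one. We therefore call a shrinker \emph{stable} if its index is one.

\begin{Thm}\label{t:index}
Suppose that a shrinker has $k$ points, which span a subspace of dimension $q$. Its index is at least $q(q+1)/2$, and is at least $k-1$ if $q=1$. It is stable if and only if $k=2$.
\end{Thm}

This holds for all weights, exponents and dimensions; cf.\ \cite{P} for planar Newtonian central configurations. Write $y_{ij}=y_i-y_j$ and $\omega_{ij}=m_im_j\,|y_{ij}|^{-\alpha}$. The Hessian in the direction $\xi\in Y_S$ is
\begin{align}\label{e:hess}
H(\xi)=\sum_{i<j}\omega_{ij}\left(|\xi_{ij}|^2-\alpha\,\frac{\langle y_{ij},\xi_{ij}\rangle^2}{|y_{ij}|^2}\right)-\sum_i m_i\,|\xi_i|^2\, .
\end{align}
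The theorem will follow from two lemmas. The first tests $H$ on linear deformations, as one does for stressed frameworks in rigidity theory; cf.\ \cite{Co}.

\begin{Lem}\label{l:linear}
If $A\ne 0$ is a symmetric linear map of the span of a shrinker $y$, then $H(Ay)<0$.
\end{Lem}

\begin{proof}
Take the inner product of \eqref{e:shrinker} with $m_i\,A^2y_i$ and sum over $i$. This gives $\sum_i m_i|Ay_i|^2=\sum_{i<j}\omega_{ij}|Ay_{ij}|^2$, so
\begin{align}
H(Ay)=-\alpha\sum_{i<j}\omega_{ij}\,\frac{\langle y_{ij},Ay_{ij}\rangle^2}{|y_{ij}|^2}\, .
\end{align}
If this vanishes, then $\langle y_{ij},Ay_{ij}\rangle=0$ for all pairs. Expanding $y_{ij}=y_{i1}-y_{j1}$ gives $\langle y_{i1},Ay_{j1}\rangle=0$ for all $i$ and $j$. Since $y$ has average zero, the $y_{i1}$ have the same span as the $y_i$. Thus $A=0$.
\end{proof}

\begin{Lem}\label{l:line}
If $n=1$, then $H$ is negative definite at every shrinker.
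\end{Lem}

\begin{proof}
For $\alpha\geq 1$ this is clear from \eqref{e:hess}, so suppose that $\alpha<1$. Then $\Phi'(s)=(1-\alpha)\,|s|^{-\alpha}$ is locally integrable. We have $H(\xi)=-\langle J\xi,\xi\rangle$, where $J$ is the self-adjoint map of $Y_S$ given by
\begin{align}
(J\xi)_i=\xi_i-\sum_{j\ne i}m_j\,\Phi'(y_i-y_j)\,(\xi_i-\xi_j)\, .
\end{align}
Suppose that $J\xi=\mu\,\xi$ with $\xi\ne 0$. We must show that $\mu>0$.

Order the points so that $y_1<\dots<y_k$, and set $I_i=[y_i,y_{i+1}]$. Let $f$ be affine on each $I_i$ with $f(y_i)=\xi_i$, and put $f_j=f-\xi_j$. Subtracting consecutive equations in \eqref{e:shrinker} and multiplying by the slope of $f$ on $I_i$ gives
\begin{align}\label{e:slope}
\xi_{i+1}-\xi_i=\sum_j m_j\int_{I_i}\Phi'(s-y_j)\,f'(s)\,ds\, .
\end{align}
Since $f_j(s)=O(|s-y_j|)$, the function $\Phi'(s-y_j)\,f_j(s)$ is absolutely continuous and vanishes at $y_j$. We may therefore integrate its derivative over $I_i$. Together with \eqref{e:slope}, this gives
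\begin{align}
(J\xi)_{i+1}-(J\xi)_i=-\sum_j m_j\int_{I_i}\Phi''(s-y_j)\,f_j(s)\,ds\, .
\end{align}
Multiply once more by the slope on $I_i$ and sum over $i$:
\begin{align}\label{e:hardy}
\mu\int_{y_1}^{y_k}(f')^2\,ds=\alpha\,(1-\alpha)\sum_j m_j\int_{y_1}^{y_k}\frac{\sign(s-y_j)}{|s-y_j|^{1+\alpha}}\,f_j\,f_j'\,ds\, .
\end{align}
Integrate the $j$th term by parts on each side of $y_j$. There is no boundary term at $y_j$, because $f_j^2\,|s-y_j|^{-1-\alpha}=O(|s-y_j|^{1-\alpha})$. The boundary terms at $y_1$ and $y_k$ are nonnegative. The $j$th integral is thus at least
\begin{align}
\frac{1+\alpha}{2}\int_{y_1}^{y_k}\frac{f_j^2}{|s-y_j|^{2+\alpha}}\,ds\, .
\end{align}
This is positive since $f$ is not constant, and so $\mu>0$ by \eqref{e:hardy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:index}]
The first bound is Lemma \ref{l:linear}. The second is Lemma \ref{l:line}, applied to variations along the line. If $k\geq 3$, then one of the two bounds is at least two. If $k=2$, then $\cF_S$ is a radial function of $y_1-y_2$, so its Hessian at a critical point has rank at most one. The index is then exactly one.
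\end{proof}

We will also need that the order determines a shrinker on the line. For $\alpha=3$ this is Moulton's theorem, \cite{M}, and the usual convexity proof covers $\alpha\geq 1$. For three points and all $\alpha>0$, see \cite[Theorem 3.9]{AF}.

\begin{Cor}\label{c:order}
If $n=1$, then there is at most one shrinker with given weights in a given order.
\end{Cor}

\begin{proof}
Let $\Omega\subset Y_S$ be the open convex cone where $y_1<\dots<y_k$. If $\alpha\geq 1$, then $\cF_S$ is strictly concave on $\Omega$, and we are done.

Suppose that $\alpha<1$. Regard $S$ as a committee on its own, and let $x$ solve \eqref{e:ode} with $x(0)\in\Omega$. By Proposition \ref{p:flow}, the curve
\begin{align}
y(s)=\e^{-s}\,x\big((1-\e^{\alpha s})/\alpha\big)
\end{align}
is defined for all $s\geq 0$, and its gaps are bounded away from zero. It solves $y'=\nabla\cF_S(y)=-y+O(|y|^{1-\alpha})$, so it is also bounded. Thus every upward gradient line in $\Omega$ accumulates at a critical point in $\Omega$. By Lemma \ref{l:line}, each critical point is a nondegenerate local maximum. It follows that $\Omega$ is the disjoint union of their open basins of attraction. Since $\Omega$ is connected, there is only one.
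\end{proof}

\section{Generic mergers}

At a merger time, add the indices of all the blowups and subtract one. We call the result the \emph{excess} of that time. By Theorem \ref{t:index}, it is nonnegative, and it vanishes exactly when two factions join and nothing else happens. The excess of an initial ranking is the sum over its merger times. Below, $\dim$ is Hausdorff dimension, with $\dim\emptyset=-\infty$.

\begin{Thm}\label{t:strata}
Suppose that $P$ has $k$ factions and $j$ is an integer. The set $Z_{P,j}\subset\cC_P$ of rankings with excess at least $j$ has $\dim Z_{P,j}\leq n\,k-j$.
\end{Thm}

Call a ranking \emph{simple} if it has $d$ merger times. Equivalently, no two members agree at the start, and each merger time joins just two factions.

\begin{Cor}\label{c:generic}
The rankings that are not simple form a closed set of dimension at most $n(d+1)-1$.
\end{Cor}

\begin{proof}
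The rankings where two members agree have dimension $n\,d$. Any other ranking that is not simple has excess at least one, so Theorem \ref{t:strata} applies. Finally, a ranking is simple exactly when the $T_{v,w}$ take at least $d$ distinct positive values. This is an open condition by Corollary \ref{c:cont}.
\end{proof}

The theorem comes from an estimate for two solutions that merge at the same time. Fix $P$, $Q$, a critical point $\bar y$ of $\cF$, and $\bar c\in\cC_Q$. Let $J$ be minus the Hessian of $\cF$ at $\bar y$. Let $Y^0\subset Y$ be the sum of its eigenspaces with nonpositive eigenvalues, and $\Pi$ the orthogonal projection onto $Y^0$. The codimension of $Y^0$ is the total index of $\bar y$. The proof of the next lemma uses the method of Lyapunov and Perron.

\begin{Lem}\label{l:perron}
There are $\tau_*$ and an open ball about $(\bar y,\bar c)$ with the following property. Suppose that two solutions of \eqref{e:rescaled} lie in the ball for all $\tau\geq\tau_0$, where $\tau_0\geq\tau_*$. Then their difference $(\xi,b)$ satisfies
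\begin{align}\label{e:perron}
|\xi(\tau_0)|+|b(\tau_0)|\leq 2\,\big(|\Pi\,\xi(\tau_0)|+|b(\infty)|\big)\, .
\end{align}
\end{Lem}

\begin{proof}
Choose $\kappa>0$ so that $\alpha$ and all positive eigenvalues of $J$ are at least $2\kappa$. Set $\eta=\kappa/6$ and $N=|\xi|+|b|$. If the ball is small and $\tau_*$ is large, then \eqref{e:rescaled} gives
\begin{align}
\xi'=J\xi+\zeta\, ,\qquad |\zeta|\leq\eta\,N\, ,\qquad |b'|\leq\eta\,\e^{-2\kappa(\tau-\tau_0)}\,N\, .
\end{align}
Since $N$ is bounded, $N_*=\sup_{\tau\geq\tau_0}\e^{-\kappa(\tau-\tau_0)}N(\tau)$ is finite, and
\begin{align}
\Pi\,\xi(\tau)&=\e^{(\tau-\tau_0)J}\,\Pi\,\xi(\tau_0)+\int_{\tau_0}^{\tau}\e^{(\tau-s)J}\,\Pi\,\zeta(s)\,ds\, ,\notag\\
(1-\Pi)\,\xi(\tau)&=-\int_{\tau}^{\infty}\e^{(\tau-s)J}\,(1-\Pi)\,\zeta(s)\,ds\, ,\\
b(\tau)&=b(\infty)-\int_{\tau}^{\infty}b'(s)\,ds\, .\notag
\end{align}
The operators in the first line have norm at most one. The operator in the second has norm at most $\e^{-2\kappa(s-\tau)}$. Each of the three integrals is therefore bounded by $\frac{\eta}{\kappa}\,N_*\,\e^{\kappa(\tau-\tau_0)}$. Adding the three estimates gives
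\begin{align}
N_*\leq|\Pi\,\xi(\tau_0)|+|b(\infty)|+\frac{N_*}{2}\, ,
\end{align}
and \eqref{e:perron} follows since $N(\tau_0)\leq N_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:strata}]
The claim is trivial if $j\leq 0$ or $k=1$, and we use induction on $k$. It suffices to treat those $x\in Z_{P,j}$ whose first merger time leads to a given partition $Q$, with $k'$ factions, and has a given excess $p$.

Consider all pairs $(\bar y,\bar c)$ where $\bar y$ has total index $p+1$. The balls from Lemma \ref{l:perron} cover this set of pairs, and we choose a countable subcover. By Theorem \ref{t:blowup}, the rescaled solution starting from $x$ converges to such a pair. It therefore lies in one of the chosen balls for all $\tau\geq\tau_0$, where $\tau_0$ is an integer that exceeds the $\tau_*$ of that ball. There are countably many choices, so we may fix the ball and $\tau_0$.

The limit $c(\infty)$ is the ranking at the merger time, so it lies in $Z_{Q,j-p}$. By \eqref{e:perron}, the ranking at rescaled time $\tau_0$ is a Lipschitz function of
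\begin{align}
\big(\Pi\,y(\tau_0),\,c(\infty)\big)\in Y^0\times Z_{Q,j-p}\, .
\end{align}
Since $\dim Y=n(k-k')$, these rankings form a set of dimension at most
\begin{align}
\big[n(k-k')-p-1\big]+\big[n\,k'-j+p\big]=n\,k-j-1\, .
\end{align}
We obtain $x$ from one of them by running \eqref{e:ode} backward for some time. The flow is smooth, so this adds at most one to the dimension.
\end{proof}

\section{Recovering the ranking from the minutes}

Number the members once and for all. When two factions merge, let $x_1$ be the one that contains the lower numbered member and $x_2$ the other. The \emph{direction} of the merger is the limit of $(x_1-x_2)/|x_1-x_2|$, which exists by Theorem \ref{t:blowup}. The \emph{minutes} of a simple ranking consist of:
\begin{itemize}
\item The successive partitions $P_0,\dots,P_d$. Here $P_0$ consists of singletons, and each later partition comes from the one before by joining two sets.
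\item The merger times $0<t_1<\dots<t_d$.
\item The directions $\theta_1,\dots,\theta_d\in\Sph^{n-1}$.
\item The consensus $a\in\RR^n$.
\end{itemize}
Let $\cM$ be the set of all lists of this form, whether or not they are known to come from a ranking. It is a manifold of dimension $n(d+1)$.

\begin{Thm}\label{t:minutes}
The simple rankings form an open set of full measure, and the minutes are a diffeomorphism from this set onto $\cM$.
\end{Thm}

Thus almost every deliberation ends with two parties, and every division of the committee into two parties arises in this way from a nonempty open set of rankings. For $n\geq 2$, the simple rankings have exactly
\begin{align}
\prod_{k=2}^{d+1}\binom{k}{2}=\frac{(d+1)!\,d!}{2^d}
\end{align}
connected components. For $n=1$ they have $(d+1)!\,d!$. In particular, when $d\geq 2$ the exceptional set disconnects the space of rankings, so the dimension in Corollary \ref{c:generic} is sharp.

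It remains to run a single merger backward.

\begin{Lem}\label{l:binary}
Suppose that $Q$ comes from $P$ by joining factions $1$ and $2$. The set $\cU\subset\cC_P$ of rankings whose first merger time $T$ leads to $Q$ is open. If $\theta$ is the direction of this merger, then $x\mapsto(T,\theta,x(T))$ is a diffeomorphism from $\cU$ onto $(0,\infty)\times\Sph^{n-1}\times\cC_Q$.
\end{Lem}

\begin{proof}
Write $x_1-x_2=s\,\theta$ with $|\theta|=1$, and let $c$ list the averages of the groups. As in Lemma \ref{l:rescaled},
\begin{align}
\partial_t(s\,\theta)=-(m_1+m_2)\,s^{1-\alpha}\,\theta+s\,\hat R(s,\theta,c)\, ,\qquad\partial_tc=\hat B(s,\theta,c)\, ,
\end{align}
where $\hat R$ and $\hat B$ are smooth near $\{0\}\times\Sph^{n-1}\times\cC_Q$. With $h=s^{\alpha}$, the first equation becomes
\begin{align}
\partial_t h=-\alpha\,(m_1+m_2)+\alpha\,h\,\langle\hat R,\theta\rangle\, ,\qquad\partial_t\theta=\hat R-\langle\hat R,\theta\rangle\,\theta\, .
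\end{align}
Near $h=0$ we have $\partial_th<0$, so we may take $h$ as the independent variable. Then $z=(t,\theta,c)$ solves an equation $dz/dh=X(h,z)$, where $X$ and all of its $z$-derivatives are continuous up to $h=0$. This equation has a unique solution for each value of $z(0)$. Moreover, near any given value, $z(0)\mapsto z(h_0)$ is a local diffeomorphism when $h_0>0$ is small.

Consequently, each $(T,\theta,c)\in(0,\infty)\times\Sph^{n-1}\times\cC_Q$ is the merger data of exactly one solution of \eqref{e:ode}. By Proposition \ref{p:flow}, this solution extends back to $t=0$. Call its value there $\Psi(T,\theta,c)$. The map $\Psi$ has image $\cU$, and it is injective by forward uniqueness. Locally, it is the composition of $z(0)\mapsto z(h_0)$ with the map that flows the point $(h_0,\theta,c)$ for time $-t$. The second map is a local diffeomorphism because the flow is transverse to $\{h=h_0\}$. Hence $\Psi$ is a diffeomorphism onto an open set.
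\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minutes}]
The first claim is Corollary \ref{c:generic}. Fix $P_0,\dots,P_d$ and apply Lemma \ref{l:binary} $d$ times. The rankings with these partitions form an open set. The waiting times $t_j-t_{j-1}$ (with $t_0=0$), the directions and the consensus map it diffeomorphically onto $((0,\infty)\times\Sph^{n-1})^d\times\RR^n$.
\end{proof}

\section{A single candidate}

When $n=1$ there is no exceptional set. Members cannot pass each other, since they would first have to agree. Label them $v_0,\dots,v_d$ so that $u(v_0,t)\leq\dots\leq u(v_d,t)$ for all $t$. For $i=1,\dots,d$, set
\begin{align}
g_i=u(v_i,0)-u(v_{i-1},0)\, ,\qquad T_i=T_{v_{i-1},v_i}\, .
\end{align}
By translation invariance, $\mathbf{T}=(T_1,\dots,T_d)$ is a function of $g=(g_1,\dots,g_d)$.

\begin{Thm}\label{t:one}
If $n=1$, then $g\mapsto\mathbf{T}$ is a homeomorphism of $[0,\infty)^d$ onto itself.
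\end{Thm}

So any schedule of agreements between neighbors, however many of them are simultaneous, is kept by exactly one initial ranking with the given order and average.

\begin{proof}
We begin with injectivity. Suppose that two solutions have average zero and the same $\mathbf{T}$. Their factions at time $t$ are determined by $\{i\,|\,T_i\leq t\}$, so they have the same factions at all times. Both vanish from time $\max_iT_i$ on.

Suppose that they are equal at a merger time $T$. By Theorem \ref{t:blowup} and Corollary \ref{c:order}, their rescalings at $T$ converge to the same pair $(\bar y,\bar c)$. Lemma \ref{l:line} gives $\Pi=0$ at $\bar y$. The right side of \eqref{e:perron} therefore vanishes, and the solutions are equal shortly before $T$. By uniqueness for \eqref{e:ode}, they are equal back to the previous merger time, or to time $0$ if there is none. Repeating this proves injectivity.

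The map is continuous by Corollary \ref{c:cont}. It vanishes only at $g=0$, and $\mathbf{T}(\lambda g)=\lambda^{\alpha}\,\mathbf{T}(g)$ for $\lambda>0$. Hence $|\mathbf{T}(g)|\geq \epsilon\,|g|^{\alpha}$ for some $\epsilon>0$. The map is thus proper, and so it is a homeomorphism onto a closed set.

Finally, take distinct positive numbers $T_1,\dots,T_d$. They define an element of $\cM$ with consensus zero: at time $T_i$, the faction containing $v_{i-1}$ joins the faction containing $v_i$ from below. Theorem \ref{t:minutes} gives a ranking with these minutes. It has $u(v_{i-1},t)<u(v_i,t)$ just before $T_i$, and hence on all of $[0,T_i)$. So the given numbers are in the image. The image is closed and dense, which completes the proof.
\end{proof}

\subsection{Two or more candidates}
For $n\geq 2$, one could try to do without the exceptional set by entering the entire blowup of every merger in the minutes. This already fails for three members.

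\begin{Pro}\label{p:fail}
Let $n\geq 2$, $d=2$ and $m_v=1/2$. For every $\alpha>0$, there are two different initial rankings in which all three members merge at once, at the same time, with the same consensus and the same blowup.
\end{Pro}

\begin{proof}
Let $e_1,e_2$ be orthonormal and define $a>0$ by $2\,a^{\alpha}=1+2^{1-\alpha}$. Then $\bar y=(-a\,e_1,0,a\,e_1)$ is a shrinker. For $\xi=(e_2,-2\,e_2,e_2)$, \eqref{e:hess} gives
\begin{align}
H(\xi)=\frac{9}{1+2^{1-\alpha}}-3>0\, .
\end{align}
By the stable manifold theorem, there is a solution of $y'=-\nabla\cF(y)$ on $[0,\infty)$ with $y(0)\ne\bar y$ and $y(\tau)\to\bar y$. There is only one group, so $R$ and $B$ vanish in \eqref{e:rescaled}. With $T=1/\alpha$, the solutions $\ell\,y(\tau)$ and $\ell\,\bar y$ have the required properties.
\end{proof}

\end{document}
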